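\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\se}{\mathrm{se}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pr}{\mathrm{pr}}

\title[Pairs of pairs and effect modification]{Pairs of Pairs and the Limits of Exploiting Effect Modification in Instrumental Variable Sensitivity Analyses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fogarty, Lee, Kelz and Keele use pairs of matched pairs to sharpen standard errors in a sensitivity analysis for the effect ratio, and note that the design sensitivity is unchanged. We ask how far the same information can reduce sensitivity to hidden bias, among tests that are asymptotically valid for finite populations with heterogeneous effects. For pairs of pairs we give a new test. When effect modification is an additive Normal shift shared by the two pairs, its design sensitivity does not depend on the spread of the shifts. That of the existing tests falls to one as the spread grows, and in this limit no valid test based on the paired differences improves on ours. We then consider many blocks of $m$ pairs, with unrelated effects in different blocks and paired differences in a known interval of length $R$. We determine the worst-case amount by which the best valid analysis falls short of an oracle who knows each block's outcome distribution. For fixed $\Gamma>1$ and large $m$ this shortfall is asymptotic to $\beta_*R(\Gamma-1)/(2\sqrt{\Gamma m\log m})$, where $\beta_*=0.2801\ldots$ is Bernstein's constant. Cross-fitting the oracle's quantiles has a worst-case shortfall of order at least $m^{-1/2}$.
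\end{abstract}

\maketitle

\section{Introduction}

\subsection{Effect modification in a matched study of emergency surgery}

Fogarty, Lee, Kelz and Keele (2021) compare operative and non-operative care for colitis and diverticulitis, with a surgeon's preference for operating as the instrument. Patients are matched in pairs, and a sensitivity analysis allows the odds of encouragement within a pair to differ by a factor $\Gamma$. Because the response to surgery should depend on the patient's condition, their test of the effect ratio leaves individual effects unrestricted.

Some of this heterogeneity may be predictable from covariates. The authors use regression, or a second match that joins similar pairs into \emph{pairs of pairs}, to remove the predictable part from the standard error. They observe that the design sensitivity, the value of $\Gamma$ at which large-sample power drops from one to zero, is the same with or without this refinement. Predictable heterogeneity therefore continues to make their conclusions more sensitive to bias.

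\subsection{What can be gained from a few similar pairs?}

With dozens of comorbidities recorded in many hospitals, a pair may have only a few close counterparts even in a very large study. We represent this by grouping the pairs into many blocks of a fixed size $m$, and allowing the distribution of outcomes to change freely between blocks.

We first show that $m=2$ is enough to raise the design sensitivity. Hidden bias can be bounded using only the discrepancy between the two pairs in a block, from which a shared additive effect cancels (Propositions \ref{p1} and \ref{p2}). When the shared effects are Normal and their spread grows, the resulting design sensitivity is the largest possible for a test based on the paired differences (Proposition \ref{p3}).

We then find the limit of such improvements for every $m$, in the worst case over bounded outcomes. The benchmark is an oracle who knows the distribution of outcomes in each block. The smallest shortfall from the oracle is the value of a linear program (Proposition \ref{p4}). Our main result, Proposition \ref{p5}, shows that for fixed $\Gamma>1$ it has order $(m\log m)^{-1/2}$, and gives the exact constant. The lower bound covers all valid tests and already holds for testing a zero effect ratio with binary outcomes.

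\subsection{Relation to earlier work on heterogeneity and hidden bias}

The statistic of Fogarty et al.\ (2021) comes from Fogarty (2020), and Fogarty (2023) interprets it as worst-case inverse probability weighting. Their standard errors build on Abadie and Imbens (2008) and Fogarty (2018). Rosenbaum (2004) introduced design sensitivity, and Rosenbaum (2005) related sensitivity to heterogeneity. Hsu, Small and Rosenbaum (2013) and Lee, Small and Rosenbaum (2018) show that effect modification can raise design sensitivity against the sharp null. Their tests emphasize subgroups with large effects, and so do not test the average effect.

Our oracle is the paired analogue of quantile balancing in the marginal sensitivity model (Dorn and Guo 2023). Dorn, Guo and Kallus (2025) and Ji, Lei and Spector (2023) obtain covariate-assisted bounds by cross-fitting quantiles or other dual variables. These bounds remain valid with poor estimates of the dual variables and become sharp with consistent ones. Consistency is unavailable in blocks of fixed size, and Proposition \ref{p6} shows that cross-fitted quantiles do not attain the optimal rate there.

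Lee and Weidner (2021) pool a few observations with equal covariates to bound effects under unconfoundedness without overlap. They assume that these observations are identically distributed, whereas our tests must be valid without that assumption. Our lower bound adapts the duality between polynomial approximation and testing used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The latter also meet Bernstein's constant, in estimating the $\ell_1$ norm of a Normal mean. In those problems sampling variance limits the usable degree of the polynomial. Here the number of blocks is unlimited, and the degree is limited by the requirement of validity under heterogeneous effects.

\section{Blocks of pairs in an encouragement design}

\subsection{Notation and the effect ratio}

There are $K$ blocks, formed from covariates alone, and each contains $m$ pairs. Individual $j=1,2$ of pair $i$ in block $b$ has encouragement $Z_{bij}$, with $Z_{bi1}+Z_{bi2}=1$. The potential exposures and outcomes are $d_{bij}(z)$ and $y_{bij}(z)$, with observed values $D_{bij}$ and $Y_{bij}$. The effect ratio (Baiocchi et al.\ 2010) is
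\[
\lambda=\frac{\sum_{b,i,j}\{y_{bij}(1)-y_{bij}(0)\}}{\sum_{b,i,j}\{d_{bij}(1)-d_{bij}(0)\}}.
\]
Fix $\lambda_0$ and put $y^*_{bij}(z)=y_{bij}(z)-\lambda_0d_{bij}(z)$. The adjusted paired difference is
\[
\zeta_{bi}=(Z_{bi1}-Z_{bi2})\{Y_{bi1}-Y_{bi2}-\lambda_0(D_{bi1}-D_{bi2})\}.
\]
According to who is encouraged, it equals one of two \emph{potential differences},
\[
\zeta^{[1]}_{bi}=y^*_{bi1}(1)-y^*_{bi2}(0),\qquad \zeta^{[2]}_{bi}=y^*_{bi2}(1)-y^*_{bi1}(0).
\]
Let $\bar\tau_{bi}$ be their average, $\bar\tau_b=m^{-1}\sum_i\bar\tau_{bi}$ and $\bar\tau=K^{-1}\sum_b\bar\tau_b$. We test the one-sided weak null $\bar\tau\le0$. When encouragement increases average exposure, this is the hypothesis $\lambda\le\lambda_0$.

\subsection{Hidden bias and valid tests}

Let $\cF$ collect the potential outcomes, potential exposures and all covariates, and let $\cZ$ be the event that one individual per pair is encouraged. For $\Gamma\ge1$ write
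\[
\theta=\frac{\Gamma}{1+\Gamma},\qquad \kappa=2\theta-1,\qquad v=\theta(1-\theta).
\]
The model of Rosenbaum (2002, \S4) says that, given $\cF$ and $\cZ$, encouragements are independent across pairs and
\begin{equation}\label{model}
1-\theta\le\pr(Z_{bi1}=1\mid\cF,\cZ)\le\theta.
\end{equation}

\begin{condition}\label{c1}
The average fourth power of the $2Km$ potential differences is bounded as $K\to\infty$.
\end{condition}

Fix $m$ and $0<\alpha\le1/2$. A sequence of tests is \emph{valid at $\Gamma$} if its rejection probability given $\cF,\cZ$ has limit superior at most $\alpha$ along every sequence of populations satisfying \eqref{model}, Condition \ref{c1}, and $\bar\tau\le0$ for all large $K$. It is \emph{valid on an interval $I$} if this holds whenever all potential differences lie in $I$. Neither definition assumes that the pairs within a block resemble one another.

Each of our tests assigns block $b$ a score $M_b$ with $E(M_b\mid\cF,\cZ)\le\bar\tau_b$, and rejects when
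\begin{equation}\label{test}
\bar M\ge\Phi^{-1}(1-\alpha)\,\se(\bar M)+r_K,
\end{equation}
where $\se(\bar M)^2=\sum_b(M_b-\bar M)^2/\{K(K-1)\}$ and $r_K=1/(\sqrt K\log K)$. The term $r_K$ removes the need for a lower bound on the variance.

\subsection{Favorable situations with effect modification}

We compute power in a \emph{favorable situation} of the following kind. Blocks are independent and identically distributed. Each block first receives a distribution, its $m$ pairs are drawn independently from that distribution, and fair coins decide the encouragements. Let $P_b$ be the resulting random distribution of $\zeta_{bi}$ in block $b$. Variation in $P_b$ is effect modification. The analyst sees the block labels and $(Z,D,Y)$, but not $P_b$.

Fogarty et al.\ (2021) use the average $\bar L_\Gamma$ of $\zeta_{bi}-\kappa|\zeta_{bi}|$. If $\tau=E\zeta_{bi}>0$, then $\bar L_\Gamma\to\tau-\kappa E|\zeta_{bi}|$. Every test comparing $\bar L_\Gamma$ with a vanishing threshold therefore has design sensitivity
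\begin{equation}\label{old}
\tilde\Gamma_L=\frac{E|\zeta_{bi}|+\tau}{E|\zeta_{bi}|-\tau},
\end{equation}
as in their Proposition 7.

A lower bound for all tests must specify the rest of the data. Call a favorable situation \emph{plain} if everyone complies, the $2m$ potential differences in block $b$ are independent draws from $P_b$, and for some fixed function $y_0$,
\begin{equation}\label{plain}
y_{bi,3-j}(0)=y_0(\zeta^{[j]}_{bi}),\qquad y_{bij}(1)=y_0(\zeta^{[j]}_{bi})+\zeta^{[j]}_{bi}+\lambda_0\qquad(j=1,2).
\end{equation}
Every law for $P_b$ has a plain version. A test that uses only the paired differences and block labels has the same power in all versions.

\section{Using pairs of pairs to bound the bias}

\subsection{A score based on the discrepancy between two pairs}

Let $m=2$ and $\Delta_b=\zeta_{b1}-\zeta_{b2}$. For $t\ge0$ define
\begin{equation}\label{pop}
M_b(t)=\frac{\zeta_{b1}+\zeta_{b2}}2-\frac\kappa2\left\{t+\frac{(|\Delta_b|-t)_+}{2v}\right\}.
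\end{equation}
To choose $t$, set aside the first $\lceil K^{1/4}\rceil$ blocks and let $\hat t$ be the empirical $(1-2v)$-quantile of $|\Delta_b|$ among them. Let $\varphi_{PoP}$ be the test \eqref{test} applied to $M_b(\hat t)$ in the remaining blocks.

\begin{proposition}\label{p1}
Under \eqref{model}, $E\{M_b(t)\mid\cF,\cZ\}\le\bar\tau_b$ for all potential outcomes and all $t\ge0$. The test $\varphi_{PoP}$ is valid at $\Gamma$.
\end{proposition}

All proofs are in the appendix. The idea here is that a pair can be badly biased only if its two potential differences are far apart. Since the two pairs are encouraged independently, such a gap must sometimes produce a large $|\Delta_b|$.

\subsection{Design sensitivity}

In a favorable situation let $H$ be the distribution function of $|\Delta_b|$, and put
\begin{equation}\label{B}
B(\Gamma)=\frac\kappa2\min_{t\ge0}\left\{t+\frac{E(|\Delta_b|-t)_+}{2v}\right\}=\frac{\kappa}{4v}\int_{1-2v}^1H^{-1}(s)\,ds.
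\end{equation}
The equality is the representation of a tail mean due to Rockafellar and Uryasev (2002); any $(1-2v)$-quantile attains the minimum.

\begin{proposition}\label{p2}
Consider a favorable situation with $m=2$, $E\zeta_{bi}^4<\infty$, $\tau=E\zeta_{bi}>0$ and $\pr(\Delta_b\ne0)>0$. Let $\tilde\Gamma_{PoP}=\sup\{\Gamma:B(\Gamma)<\tau\}$. The power of $\varphi_{PoP}$ tends to one for $\Gamma<\tilde\Gamma_{PoP}$ and to zero for $\Gamma>\tilde\Gamma_{PoP}$.
\end{proposition}

\subsection{Optimality under strong additive effect modification}

Suppose that
\begin{equation}\label{shift}
\zeta_{bi}=\tau+\rho W_b+\epsilon_{bi},\qquad\tau>0.
\end{equation}
The $W_b$ are standard Normal. The $\epsilon_{bi}$ are identically distributed and nondegenerate, with mean zero and finite fourth moment. All these variables are independent.

\begin{proposition}\label{p3}
Let $m=2$ and assume \eqref{shift}.
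\begin{enumerate}
\item[(a)] $\tilde\Gamma_{PoP}$ exceeds one and does not depend on $\rho$, while $\tilde\Gamma_L\to1$ as $\rho\to\infty$.
\item[(b)] For each $\Gamma>\tilde\Gamma_{PoP}$ there is a $\rho_0$ such that, in a plain situation with $\rho\ge\rho_0$, the power of every test valid at $\Gamma$ has limit superior at most $\alpha$.
\end{enumerate}
\end{proposition}

With $N(0,\sigma^2)$ errors, $\tilde\Gamma_{PoP}$ solves $\tau/\sigma=\kappa\,\phi\{\Phi^{-1}(v)\}/(\sqrt2\,v)$. Table \ref{tab} gives an example. The existing test is better when effect modification is weak. Running both tests at level $\alpha/2$ attains the larger design sensitivity.

\begin{table}[ht]
\centering
\caption{Design sensitivities in \eqref{shift} with $\tau=1/2$ and standard Normal errors.}\label{tab}
\begin{tabular}{lccccc}
\toprule
 &$\rho=0$&$\rho=1$&$\rho=2$&$\rho=4$&$\rho\to\infty$\\
\midrule
$\tilde\Gamma_L$&3.53&2.43&1.75&1.36&1\\
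$\tilde\Gamma_{PoP}$&2.95&2.95&2.95&2.95&2.95\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Propositions \ref{p1} and \ref{p2} allow any pattern of compliance. Model \eqref{shift} is most natural with full compliance. Otherwise a block's treatment effect need not cancel completely from $\Delta_b$.
\end{remark}

\section{The best possible use of blocks of any size}

Throughout this section $\Gamma>1$ is fixed, and the potential differences lie in a known interval $I=[\ell,\ell+R]$.

\subsection{An oracle who knows the effect modification}

For a centering value $c$, let
\[
\psi_c(\zeta)=c+\frac{(\zeta-c)_+}{2\theta}-\frac{(c-\zeta)_+}{2(1-\theta)}.
\]
The summand of $\bar L_\Gamma$ is $4v\,\psi_0(\zeta_{bi})$. Fogarty's (2020) bound, applied to $\zeta_{bi}-c$, gives $E\{\psi_c(\zeta_{bi})\mid\cF,\cZ\}\le\bar\tau_{bi}$ for any fixed $c$. An oracle who knows $P_b$ can use the best $c$ in each block, which is a $(1-\theta)$-quantile of $P_b$. The oracle's average score converges to the \emph{margin}
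\[
\cG_\Gamma=E\Big[\max_c E\{\psi_c(\zeta_{bi})\mid P_b\}\Big],
\]
so the oracle has power tending to one whenever $\cG_\Gamma>0$. We ask how large the margin must be to guarantee the same for an analyst who does not know $P_b$.

\subsection{The exact shortfall}

For $\mathbf p\in[0,1]^m$, let $E_{\mathbf p}$ denote expectation when $S$ is a sum of independent Bernoulli$(p_i)$ variables. Write $E_p$ when all $p_i$ equal $p$. Call $f:\{0,\ldots,m\}\to\mathbb R$ \emph{conservative} if
\begin{equation}\label{cons}
E_{\mathbf p}f(S)\le\frac1m\sum_{i=1}^m|p_i-\theta|\qquad\text{for all }\mathbf p\in[0,1]^m.
\end{equation}
Both sides are affine in each $p_i$ on $[0,\theta]$ and on $[\theta,1]$, so it suffices to check $\mathbf p\in\{0,\theta,1\}^m$. Define
\begin{equation}\label{lp}
\delta_m=\min_{f\text{ conservative}}\ \max_{0\le p\le1}\{|p-\theta|-E_pf(S)\},\qquad \varepsilon_m=\frac{\kappa\,\delta_m}{4v}.
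\end{equation}
This is a semi-infinite linear program. Given a minimizer $f$, put $S_b(s)=\#\{i:\zeta_{bi}>s\}$ and
\begin{equation}\label{score}
M_b=\ell+\int_I\left[\frac12+\frac{S_b(s)/m-\theta+\kappa f\{S_b(s)\}}{4v}\right]ds.
\end{equation}
The score is an affine function of the ordered differences in block $b$.

\begin{proposition}\label{p4}
For every $m\ge1$ the minimum in \eqref{lp} is attained and positive.
\begin{enumerate}
\item[(a)] The test \eqref{test} with scores \eqref{score} is valid on $I$. Its power tends to one in every favorable situation with differences in $I$ and $\cG_\Gamma>R\varepsilon_m$.
\item[(b)] For each $0<\varepsilon<\varepsilon_m$ there are an interval $I$ of length $R$ and a plain situation with differences in $I$ and $\cG_\Gamma>R\varepsilon$, in which the power of every test valid on $I$ has limit superior at most $\alpha$.
\end{enumerate}
\end{proposition}

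\subsection{The rate and its constant}

Let $\mathcal E_d$ be the error of the best uniform approximation to $|x|$ on $[-1,1]$ by a polynomial of degree at most $d$. Bernstein (1914) proved that $d\,\mathcal E_d$ converges to a positive limit $\beta_*$. Its value is $0.280169\ldots$ (Varga and Carpenter 1985).

\begin{proposition}\label{p5}
For fixed $\Gamma>1$, as $m\to\infty$,
\[
\varepsilon_m\sim\frac{\beta_*(\Gamma-1)}{2\sqrt{\Gamma\,m\log m}}.
\]
Moreover, take $\lambda_0=0$ and $I=[-1,1]$, so that $R=2$. For all large $m$ there is a plain situation with binary outcomes and $\cG_\Gamma=\{1-o(1)\}\,2\varepsilon_m$, in which the power of every test valid on $I$ has limit superior at most $\alpha$ as $K\to\infty$.
\end{proposition}

\begin{remark}
If \eqref{cons} were required only for equal $p_i$, then $\delta_m$ would be twice the error of the best approximation to $|p-\theta|$ by polynomials of degree $m$, which is $O(1/m)$. The slower rate comes from conditioning on $\cF$. A critic may then propose that the pairs within a block have different effects, even though they were in fact drawn from one distribution.
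\end{remark}

\subsection{Why estimating the oracle's quantiles is not enough}

Cross-fitting replaces the oracle's centering value for each pair by an estimate $\hat c_{bi}$ computed from other pairs. This preserves the bound on the null expectation but cannot attain the rate above.

\begin{proposition}\label{p6}
Let $m\ge\Gamma>1$. For every $I$ there is a plain situation with differences in $I$ such that, whenever $\hat c_{bi}$ is a function of the data from pairs other than $(b,i)$,
\[
E\,\psi_{\hat c_{bi}}(\zeta_{bi})\le\cG_\Gamma-\frac{R(\Gamma-1)}{18\sqrt{\Gamma m}}.
\]
\end{proposition}

For large $m$, translate $I$ so that $\cG_\Gamma$ lies strictly between $R\varepsilon_m$ and the loss in Proposition \ref{p6}. Then every such cross-fitted statistic has negative expectation, while the test based on \eqref{score} has power tending to one. This separation grows only as $\sqrt{\log m}$, and we make no claim that it is large at practical block sizes.

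\section{Summary}

Similar pairs carry information about the size of hidden bias as well as about variance. Two pairs suffice to free the design sensitivity from a shared additive effect, and \eqref{pop} is optimal in the limit of widely spread Normal effects. With blocks of $m$ pairs and bounded outcomes, the worst-case shortfall from the oracle is exactly $R\varepsilon_m$, of order $(m\log m)^{-1/2}$, however many blocks are observed.

The lower bounds use only populations with full compliance, so they persist if monotonicity and the exclusion restriction are assumed. We have not determined the best constant at a prescribed compliance rate under those assumptions. The bounds also concern effect modification that cannot be predicted from other blocks. A correct model linking the blocks could reduce the shortfall.

\appendix
\section{Preliminaries}

\subsection{Studentization}

\begin{lemma}\label{l1}
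Let $M_1,\ldots,M_K$ be independent, with $E\bar M\le r_K/2$ and $K^{-1}\sum_bE(M_b-c_K)^4\le C$ for some constant $c_K$. Then \eqref{test} has probability at most $\alpha+o(1)$, uniformly over such variables for fixed $C$.
\end{lemma}

\begin{proof}
Put $z=\Phi^{-1}(1-\alpha)\ge0$. It suffices to bound $\pr\{\bar M-E\bar M\ge z\,\se(\bar M)+r_K/2\}$ along an arbitrary sequence. This event is unchanged by a common shift, so take $c_K=0$. Let $s^2=K^{-1}\sum_b\var(M_b)$.

Along a subsequence with $s\le(\log K)^{-2}$, Chebyshev's inequality bounds the probability by $4s^2(\log K)^2\to0$. Along a subsequence with $s>(\log K)^{-2}$, the Lyapunov ratio is at most $16C/(Ks^4)\to0$, so $\sqrt K(\bar M-E\bar M)/s$ is asymptotically standard Normal. Also
\[
(K-1)\se(\bar M)^2=K^{-1}\sum_bEM_b^2-(E\bar M)^2+O_p(K^{-1/2})\ge s^2+O_p(K^{-1/2}).
\]
Hence $\sqrt K\,\se(\bar M)/s\ge1-o_p(1)$, and the claim follows.
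\end{proof}

\subsection{Imitating a favorable situation under the null}

\begin{lemma}\label{l2}
Consider a plain situation. Suppose there are random variables $(a_i,a_i')_{i\le m}$ with finite fourth moments and $E\sum_i(a_i+a_i')<0$, such that
\[
\big(X_ia_i+(1-X_i)a_i'\big)_{i\le m}\ \overset{d}{=}\ (\zeta_{bi})_{i\le m},
\]
where the $X_i$ are Bernoulli$(\theta)$, independent of each other and of $(a_i,a_i')_{i\le m}$. Then the power of every test valid at $\Gamma$ has limit superior at most $\alpha$. If all $a_i,a_i'$ lie in $I$, the same holds for tests valid on $I$.
\end{lemma}

\begin{proof}
Build an infinite sequence of blocks from independent copies of $(a_i,a_i')_{i\le m}$. In each pair choose $j\in\{1,2\}$ by a fair coin, set $\zeta^{[j]}=a_i$ and $\zeta^{[3-j]}=a_i'$, and encourage individual $j$ with probability $\theta$. Let everyone comply and define the outcomes by \eqref{plain}.

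The index of the encouraged individual is then a fair coin independent of the observed differences. These indices and differences determine all the data. Averaged over the population, the data therefore have exactly their distribution in the plain situation.

By the strong law, almost every population sequence satisfies Condition \ref{c1} and has $\bar\tau<0$ eventually. It satisfies \eqref{model} by construction. So the conditional rejection probability has limit superior at most $\alpha$ almost surely. The reverse Fatou lemma gives the same bound for its mean, which is the power.
\end{proof}

\subsection{Approximating the absolute value with bounded frequencies}

Write $\hat k(\omega)=\int k(x)e^{-i\omega x}dx$. Call $k$ a \emph{kernel} if it is a real, even Schwartz function with integral one; it may take negative values. Let $F_k(x)=\int|x-z|k(z)\,dz$. Then $F_k''=2k$, and
\begin{align}
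F_k(x)-|x|&=2\int_{|x|}^\infty(z-|x|)k(z)\,dz,\label{tail}\\
F_k(x)&=\frac1\pi\int_{\mathbb R}\frac{1-\hat k(\omega)\cos\omega x}{\omega^2}\,d\omega.\label{fourier}
\end{align}
The first identity uses $\int zk(z)\,dz=0$. The second follows from Fubini's theorem and $|x|=\pi^{-1}\int(1-\cos\omega x)\omega^{-2}d\omega$. The next lemma is a smooth version of Bernstein's classical link between polynomial approximation and approximation by functions of exponential type.

\begin{lemma}\label{l3}
For each $\eta>0$ there is a kernel $k$ with $\hat k$ supported in $[-1,1]$ and $\sup_x|F_k(x)-|x||\le\beta_*+\eta$.
\end{lemma}

\begin{proof}
Let $h$ be the square of the characteristic function of a smooth even density supported in $[-1/2,1/2]$. Then $h$ is even and Schwartz, $0\le h\le h(0)=1$, and $\hat h$ is supported in $[-1,1]$. Put $k_0=h/\int h$. Since $F_{k_0}''=2k_0$, the distributional Fourier transform of $F_{k_0}$ is also supported in $[-1,1]$.

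Let $Q_d$ be an even polynomial attaining $\mathcal E_d$, and set $G_d(x)=d\,Q_d\{\sin(x/d)\}$. This is an even trigonometric polynomial with frequencies in $[-1,1]$, and
\[
|G_d(x)-|x||\le d\,\mathcal E_d+|x|^3/(6d^2).
\]
For $a>0$, the function $J(x)=h(ax)\{G_d(x)-F_{k_0}(x)\}$ is even and Schwartz, with Fourier transform supported in $[-1-a,1+a]$. Thus $k_1=k_0+J''/2$ is a kernel whose transform has support in that interval, and $F_{k_1}=F_{k_0}+J$. Consequently
\[
|F_{k_1}(x)-|x||\le d\,\mathcal E_d+\frac{h(ax)|x|^3}{6d^2}+\{1-h(ax)\}\,|F_{k_0}(x)-|x||.
\]
By \eqref{tail}, $F_{k_0}(x)-|x|$ is bounded and vanishes at infinity, so the last term tends to zero uniformly as $a\to0$. For fixed $a$, the middle term tends to zero uniformly as $d\to\infty$. Finally take $k(x)=(1+a)^{-1}k_1\{x/(1+a)\}$. This restores the support to $[-1,1]$ and multiplies the error by $1+a$. Choose $a$ small and then $d$ large.
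\end{proof}

\section{Proofs}

\subsection{Proposition \ref{p1}}

Condition on $\cF,\cZ$. The expectation of $M_b(t)$ is affine in each of the two encouragement probabilities, so we may put both at endpoints of \eqref{model}. Then $\zeta_{bi}=a_i'+A_iX_i$, where $X_1,X_2$ are independent Bernoulli$(\theta)$ and the constants $A_i$ may have either sign. Therefore
\begin{equation}\label{bias}
E(\zeta_{b1}+\zeta_{b2})/2-\bar\tau_b=\kappa(A_1+A_2)/4.
\end{equation}
The events $(X_1,X_2)=(1,0)$ and $(0,1)$ each have probability $v$, and the values of $\Delta_b$ on them differ by $A_1+A_2$. Hence $E(|\Delta_b|-t)_+\ge v(A_1+A_2-2t)$. The expectation of the term subtracted in \eqref{pop} is thus at least \eqref{bias}.

For validity, let $K_0=\lceil K^{1/4}\rceil$. H\"older's inequality and Condition \ref{c1} give
\[
\sum_{b\le K_0}|\bar\tau_b|=O(K_0^{3/4}K^{1/4})=O(K^{7/16}).
\]
Under the null, the average of $\bar\tau_b$ over the remaining blocks is therefore at most $O(K^{-9/16})=o(r_K)$. Also $|M_b(t)+\kappa t/2|\le C(|\zeta_{b1}|+|\zeta_{b2}|)$ with $C$ free of $t$. Apply Lemma \ref{l1} conditionally on the first $K_0$ blocks. \qed

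\subsection{Proposition \ref{p2}}

Let $\hat H$ be the empirical distribution function of $|\Delta_b|$ in the first $K_0$ blocks. Uniformly in $t\ge0$, the empirical and true means of $(|\Delta_b|-t)_+$ differ by at most $\int_0^\infty|\hat H-H|$. This tends to zero in mean by dominated convergence, because $E|\hat H-H|\le2(1-H)$.

Since $\hat t$ minimizes the empirical version of \eqref{B}, the conditional mean of each remaining score tends in probability to $\tau-B(\Gamma)$. Their conditional variance is bounded uniformly in $\hat t$. Thus $\bar M\to\tau-B(\Gamma)$ and $\se(\bar M)\to0$ in probability.

As $\Gamma$ grows, $\kappa$ strictly increases and $v$ decreases. The mean of the upper fraction $2v$ of $H$ is positive, continuous and nondecreasing in $\Gamma$. So $B$ is continuous and strictly increasing, with $B(1)=0$, and the result follows. \qed

\subsection{Proposition \ref{p3}}

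Part (a) follows from $\Delta_b=\epsilon_{b1}-\epsilon_{b2}$, from \eqref{old}, and from $E|\zeta_{bi}|\to\infty$.

For (b), we have $B(\Gamma)>\tau$. Let $\mathcal A_N$ be the event $\{|\epsilon_{b1}|,|\epsilon_{b2}|\le N\}$, and let $q=\pr(\mathcal A_N)$. Let $\mu_N$ be the conditional law of $\Delta_b$ given $\mathcal A_N$. It is symmetric and supported in $[-2N,2N]$. Let $B_N$ be \eqref{B} computed under $\mu_N$. The first form of \eqref{B} gives
\[
B_N\ge B(\Gamma)-\frac{\kappa}{4v}E(|\Delta_b|;\mathcal A_N^c).
\]
We may therefore fix $N$ with $qB_N>\tau$. Let $\phi_\rho$ be the $N(0,\rho^2)$ density. Conditioning on the errors shows that the law of $(\zeta_{b2},\Delta_b)$ is at least the measure
\begin{equation}\label{minor}
q\,\phi_\rho(|x-\tau|+N)\,dx\ \mu_N(d\delta).
\end{equation}

We now construct potential differences. Split the law of $|\Delta_b|$ under $\mu_N$ into its upper fraction $2v$ and its lower fraction $1-2v$, dividing an atom if necessary. Draw $T$ from the upper part and $T'$ from the lower part, and let $\xi$ be a fair sign. Draw $a_2'$ from the density
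\[
r^{-1}\phi_\rho(|x-\tau|+5N),\qquad r=2\{1-\Phi(5N/\rho)\}.
\]
All four draws are independent. Set
\[
a_1'=a_2'-\xi T',\qquad a_1=a_1'+T+\xi T',\qquad a_2=a_2'+T-\xi T'.
\]
Let $\zeta_i=X_ia_i+(1-X_i)a_i'$ as in Lemma \ref{l2}. For $(X_1,X_2)=(1,0),(0,1),(1,1),(0,0)$, the difference $\zeta_1-\zeta_2$ equals $T,-T,\xi T',-\xi T'$ respectively. The first two cases each have probability $v$, so $\zeta_1-\zeta_2$ has law $\mu_N$.

Because $0\le a_2-a_2'\le4N$, the density of $\zeta_2$ given $(T,T',\xi,X_1,X_2)$ is at most $r^{-1}\phi_\rho(|x-\tau|+N)$. By \eqref{minor}, the law of $(\zeta_{b1},\zeta_{b2})$ is thus a mixture which gives weight $qr$ to the law of $(\zeta_1,\zeta_2)$. With probability $qr$ use the construction above. Otherwise draw $(a_1,a_2)$ from the other component of the mixture and put $a_i'=a_i$.

The resulting variables reproduce the law of the observed differences and have finite fourth moments. Since $\kappa ET/2=B_N$, equation \eqref{bias} gives
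\[
E(a_1+a_1'+a_2+a_2')/4=\tau-qrB_N.
\]
As $\rho\to\infty$ we have $r\to1$, so this is negative for all large $\rho$. Lemma \ref{l2} applies. \qed

\subsection{Proposition \ref{p4}}

\emph{The program and its dual.} For later use, let $\delta(J)$ denote the value of \eqref{lp} with $p$ restricted to a closed interval $J\subset[0,1]$ containing $\theta$. Taking $f=0$ shows $\delta(J)\le1$. Taking $\mathbf p\in\{0,1\}^m$ shows that every conservative $f$ is at most one. Together with $E_\theta f(S)\ge-1$, this confines the relevant $f$ to a compact set, so the minimum is attained. We have $\delta_m>0$ because $E_pf(S)$ is a polynomial in $p$ and $|p-\theta|$ is not.

For probability measures $\nu$ on $\{0,\theta,1\}^m$ and $G$ on $J$, put
\begin{align*}
\Lambda(f;\nu,G)={}&\int\Big\{E_{\mathbf p}f(S)-\frac1m\sum_i|p_i-\theta|\Big\}\,d\nu(\mathbf p)\\
&+\int\{|p-\theta|-E_pf(S)\}\,dG(p).
\end{align*}
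Adding a constant to $f$ does not change $\Lambda$, so $\delta(J)=\inf_f\max_{\nu,G}\Lambda$, with $f$ unrestricted. The function $\Lambda$ is continuous and affine in $f$ and in $(\nu,G)$, and the latter ranges over a weakly compact convex set. Under these conditions the infimum and maximum may be exchanged (Sion 1958). The infimum over $f$ is $-\infty$ unless $S$ has the same distribution under the two mixtures. Hence there are $\nu$ and $G$ that give the same distribution to $S$ and satisfy
\begin{equation}\label{dual}
\int|p-\theta|\,dG-\int\frac1m\sum_i|p_i-\theta|\,d\nu=\delta(J).
\end{equation}

\emph{A formula for the margin.} Put $g_0(p)=p/(2\theta)$, $g_1(p)=1-(1-p)/\{2(1-\theta)\}$, and
\begin{equation}\label{g}
g(p)=\max\{g_0(p),g_1(p)\}=\frac12+\frac{p-\theta+\kappa|p-\theta|}{4v}.
\end{equation}
The function $g$ is increasing, with $g(0)=0$, $g(\theta)=1/2$ and $g(1)=1$. Let $\zeta$ take values in $I$ and write $p(s)=\pr(\zeta>s)$. Moving $c$ to the nearest point of $I$ cannot decrease $\psi_c(\zeta)$. For $c\in I$,
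\begin{equation}\label{layer}
E\psi_c(\zeta)=\ell+\int_\ell^cg_1\{p(s)\}\,ds+\int_c^{\ell+R}g_0\{p(s)\}\,ds.
\end{equation}
Now $p(s)$ is nonincreasing, and $g_1(p)\ge g_0(p)$ exactly when $p\ge\theta$. Therefore
\begin{equation}\label{margin}
\max_cE\psi_c(\zeta)=\ell+\int_Ig\{p(s)\}\,ds.
\end{equation}

\emph{Part (a).} Let $p_i(s)=\pr(\zeta_{bi}>s\mid\cF,\cZ)$. By \eqref{cons} and \eqref{g},
\[
E(M_b\mid\cF,\cZ)\le\frac1m\sum_i\Big[\ell+\int_Ig\{p_i(s)\}\,ds\Big].
\]
Under \eqref{model}, $p_i(s)$ is one below both potential differences, at most $\theta$ between them, and zero above both. So the $i$th bracket is at most $\bar\tau_{bi}$. The scores are bounded, and Lemma \ref{l1} gives validity.

In a favorable situation $S_b(s)$ is binomial given $P_b$. Then \eqref{lp} and \eqref{margin} give $EM_b\ge\cG_\Gamma-R\varepsilon_m$. If this is positive, the law of large numbers gives power tending to one.

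\emph{Part (b).} Take $\nu,G$ from \eqref{dual}. Define a plain situation by drawing $p\sim G$ for each block and letting $P_b$ put mass $p$ at $\ell+R$ and mass $1-p$ at $\ell$. Its margin is $\ell+R\int g\,dG$.

For the imitation, draw $\mathbf p\sim\nu$ and permute its coordinates uniformly at random. Set
\[
(a_i,a_i')=(\ell,\ell),\quad(\ell+R,\ell),\quad(\ell+R,\ell+R)
\]
when $p_i=0,\theta,1$ respectively. Under both constructions the observed differences are exchangeable and two-valued, and the number equal to $\ell+R$ has the same law. Their joint laws therefore agree.

We have $(a_i+a_i')/2=\ell+Rg(p_i)$. The linear term of \eqref{g} has the same mean under both constructions, because $ES$ does. By \eqref{dual},
\begin{equation}\label{gap}
E\,\frac1{2m}\sum_i(a_i+a_i')=\cG_\Gamma-\frac{R\kappa\,\delta(J)}{4v}.
\end{equation}
Take $J=[0,1]$, choose $\ell$ so that $R\varepsilon<\cG_\Gamma<R\varepsilon_m$, and apply Lemma \ref{l2}. \qed

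\subsection{Proposition \ref{p5}}

Since $\kappa/\sqrt v=(\Gamma-1)/\sqrt\Gamma$, the first assertion is equivalent to
\begin{equation}\label{goal}
\delta_m\sim2\beta_*\sqrt{\frac{v}{m\log m}}.
\end{equation}
Fix $0<\eta<1$. Constants below may depend on $\Gamma$ and $\eta$, but not on $m$ or $\mathbf p$. We take $m$ large throughout.

\medskip
\emph{Lower bound.} Let $w=\sqrt{v/m}\,\log m$, $J_m=[\theta-2w,\theta+2w]$ and $\delta'=\delta(J_m)\le\delta_m$. Let $f$ attain $\delta'$, and let $\Pi(p)=E_pf(S)$. Then
\begin{equation}\label{sandwich}
0\le|p-\theta|-\Pi(p)\le\delta'\le1\qquad(p\in J_m).
\end{equation}
Because $f\le1$, we have $E_p|f(S)|=2E_pf_+(S)-\Pi(p)\le3$ on $J_m$.

This controls $\Pi$ in the complex plane. For $z=x+iy$ with $0<x<1$, put $p'=|z|/(|z|+|1-z|)$. Note that $1\le|z|+|1-z|\le1+y^2/\{2x(1-x)\}$. If $p'\in J_m$, then
\begin{equation}\label{complex}
|\Pi(z)|\le(|z|+|1-z|)^mE_{p'}|f(S)|\le3\exp\left\{\frac{my^2}{2x(1-x)}\right\}.
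\end{equation}

We use the following theorem of Bernstein (Trefethen 2013, Theorem 8.2). Suppose a function is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semiaxes $\cosh\gamma$ and $\sinh\gamma$. Then its Chebyshev truncation of degree $d$ has error at most $2Me^{-d\gamma}/(e^\gamma-1)$ on $[-1,1]$.

Apply this to $\xi\mapsto\Pi(\theta+w\xi)$ with
\[
\Omega=\sqrt{(1+\eta)\log m},\qquad\gamma=\Omega/\log m,\qquad d=\lceil\Omega\log m\rceil.
\]
Here $\gamma\to0$. For $z=\theta+w\xi$ with $\xi$ in the ellipse, we have $|y|\le w\sinh\gamma$ and $|p'-\theta|\le w\cosh\gamma+O(w^2)\le2w$. So \eqref{complex} gives $M\le3\exp[\{1+o(1)\}\Omega^2/2]$. Since $d\gamma\ge\Omega^2$, the truncation error is at most $m^{-(1+\eta)/2+o(1)}$.

Add $\delta'/2$ to the truncation. By \eqref{sandwich}, the resulting polynomial approximates $w|\xi|$, and
\[
w\,\mathcal E_d\le\delta'/2+m^{-(1+\eta)/2+o(1)}.
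\]
The left side is asymptotic to $\beta_*\sqrt{v/m}/\Omega=m^{-1/2+o(1)}$, which dominates the last term. Letting $\eta\downarrow0$,
\begin{equation}\label{lower}
\delta_m\ge\delta(J_m)\ge\{2\beta_*-o(1)\}\sqrt{\frac{v}{m\log m}}.
\end{equation}

\medskip
\emph{Upper bound.} Now let $\Omega=\sqrt{(1-\eta)\log m}$, and take $k$ from Lemma \ref{l3}. The function $F(x)=F_k(\Omega x)/\Omega$ corresponds to the kernel with transform $\hat k(\omega/\Omega)$, and
\begin{equation}\label{approx}
\sup_x|F(x)-|x||\le(\beta_*+\eta)/\Omega.
\end{equation}
As in kernel deconvolution (Stefanski and Carroll 1990), define a kernel $k_m$ by
\[
\hat k_m(\omega)=\hat k(\omega/\Omega)\,e^{\omega^2/2},
\]
and put $U=F_{k_m}$. For $0\le j\le6$, the $j$th derivative of $\hat k_m$ has $L^1$ norm at most $C\Omega^{j+1}e^{\Omega^2/2}\le C\sqrt m$. Fourier inversion gives $|k_m(y)|\le C\sqrt m\,(1+|y|)^{-6}$. By \eqref{tail},
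\begin{equation}\label{decay}
|U(y)-|y||\le C\sqrt m\,(1+|y|)^{-4}.
\end{equation}

For arbitrary $\mathbf p\in[0,1]^m$, put $\sigma=\sqrt{mv}$ and
\[
T=\frac{S-m\theta}{\sigma},\qquad x=E_{\mathbf p}T,\qquad s^2=\var_{\mathbf p}(T),\qquad A=\frac1\sigma\sum_i|p_i-\theta|.
\]
Then $|x|\le A$, with equality when the $p_i$ are equal. Also $|1-s^2|\le A/\sigma$, since $|p(1-p)-v|\le|p-\theta|$. Expanding the logarithm of each Bernoulli characteristic function gives, for $|\omega|\le\Omega$,
\[
e^{\omega^2/2}E_{\mathbf p}e^{i\omega(T-x)}=e^{z(\omega)},\qquad z(\omega)=(1-s^2)\omega^2/2+O(|\omega|^3/\sqrt m).
\]
Thus $|z(\omega)|\le C\omega^2(A+\Omega)/\sqrt m$ and $\operatorname{Re}z(\omega)\le\min(1,A/\sigma)\Omega^2/2+1$. By \eqref{fourier} and the inequality $|e^z-1|\le|z|e^{(\operatorname{Re}z)_+}$,
\begin{align}
|E_{\mathbf p}U(T)-F(x)|&\le C\int_{-\Omega}^{\Omega}\frac{|e^{z(\omega)}-1|}{\omega^2}\,d\omega\notag\\
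&\le\frac{C\Omega(A+\Omega)}{\sqrt m}\exp\{\min(1,A/\sigma)\Omega^2/2\}.\label{error}
\end{align}

Let $t_m=(\beta_*+2\eta)/\Omega$. Three cases cover all $\mathbf p$.

\emph{Case 1: $|x|>m^{1/4}$.} By Hoeffding's inequality, $|T-x|\le m^{1/4}/2$ except with probability at most $2\exp(-v\sqrt m/2)$. When this holds, $T$ has the sign of $x$, and \eqref{decay} gives $|U(T)-\operatorname{sign}(x)T|\le C/\sqrt m$. Otherwise this quantity is at most $C\sqrt m$. Hence $|E_{\mathbf p}U(T)-|x||\le C/\sqrt m\le t_m$.

\emph{Case 2: $A\le2m^{1/4}$.} The bound \eqref{error} is $O(\Omega m^{-1/4})$. With \eqref{approx}, this again gives $|E_{\mathbf p}U(T)-|x||\le t_m$.

\emph{Case 3: $|x|\le m^{1/4}$ and $A>2m^{1/4}$.} Since $e^{\Omega^2/2}=m^{(1-\eta)/2}$, the bound \eqref{error} is at most $C\Omega Am^{-\eta/2}\le A/4$. As $|x|<A/2$, we get $E_{\mathbf p}U(T)\le|x|+t_m+A/4\le A$.

In every case $E_{\mathbf p}U(T)-t_m\le A$. Therefore
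\[
f(S)=\frac\sigma m\left\{U\Big(\frac{S-m\theta}\sigma\Big)-t_m\right\}
\]
is conservative. When the $p_i$ are equal, $A=|x|$ and Case 3 cannot occur, so $|p-\theta|-E_pf(S)\le2\sigma t_m/m$. Thus
\[
\delta_m\le\frac{2(\beta_*+2\eta)}{\sqrt{1-\eta}}\sqrt{\frac v{m\log m}}.
\]
Letting $\eta\downarrow0$ and using \eqref{lower} proves \eqref{goal}. It also shows that $\delta(J_m)\sim\delta_m$.

\medskip
\emph{Binary outcomes with $\lambda_0=0$.} Use the construction for Proposition \ref{p4}(b) with $J=J_m$ and $I=[-1,1]$. Taking $y_0(1)=0$ and $y_0(-1)=1$ in \eqref{plain} makes all outcomes binary. Since $G$ is supported in $J_m$, the margin $-1+2\int g\,dG$ tends to zero. By \eqref{gap}, the mean potential difference in the imitation is smaller than the margin by $\{1-o(1)\}2\varepsilon_m$, so it also tends to zero.

In both constructions, replace a block with probability $\pi_m$ by one whose potential differences all equal a fixed sign $s_m$. Such a block contributes $s_m$ both to the margin and to the mean potential difference. We can choose $s_m$ and $\pi_m\to0$ so that the latter mean is exactly $-1/m$. The margin is then
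\[
(1-\pi_m)\{1-o(1)\}2\varepsilon_m-1/m=\{1-o(1)\}2\varepsilon_m,
\]
and Lemma \ref{l2} applies. \qed

\subsection{Proposition \ref{p6}}

By translation and scaling take $I=[0,1]$. As noted before \eqref{layer}, we may assume $\hat c=\hat c_{bi}\in[0,1]$. Let $a=\sqrt{v/(5m)}$, which is less than $1-\theta$. Let $P_b$ be Bernoulli$(\theta+a)$ or Bernoulli$(\theta-a)$ with equal probabilities, and write $E_\pm$ for the two conditional expectations.

Given $P_b$, the estimate $\hat c$ is independent of $\zeta_{bi}$. For a Bernoulli$(p)$ difference, \eqref{layer} equals $cg_1(p)+(1-c)g_0(p)$, and $g_1(p)-g_0(p)=\kappa(p-\theta)/(2v)$. Hence
\[
\cG_\Gamma-E\psi_{\hat c}(\zeta_{bi})=\frac{\kappa a}{4v}\{1-(E_+\hat c-E_-\hat c)\}.
\]
Of the data used by $\hat c$, only the other $m-1$ differences in block $b$ depend on the sign. Under either sign, their $\chi^2$ divergence from independent Bernoulli$(\theta)$ variables is
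\[
(1+a^2/v)^{m-1}-1\le e^{1/5}-1<1/4.
\]
Total variation distance is at most half the square root of this divergence. The triangle inequality then gives $E_+\hat c-E_-\hat c\le1/2$. The loss is therefore at least
\[
\frac{\kappa a}{8v}=\frac{\Gamma-1}{8\sqrt{5\Gamma m}}\ge\frac{\Gamma-1}{18\sqrt{\Gamma m}},
\]
as claimed. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Abadie, A. and Imbens, G. W. (2008). Estimation of the conditional variance in paired experiments. \emph{Annales d'\'Economie et de Statistique}, 91/92, 175--187.
\item Baiocchi, M., Small, D. S., Lorch, S. and Rosenbaum, P. R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. \emph{J. Amer. Statist. Assoc.}, 105, 1285--1296.
\item Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Math.}, 37, 1--57.
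\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 1012--1041.
\item Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{J. Amer. Statist. Assoc.}, 118. arXiv:2102.04543.
\item Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{J. Amer. Statist. Assoc.}, 120. arXiv:2112.11449.
\item Fogarty, C. B. (2018). On mitigating the analytical limitations of finely stratified experiments. \emph{J. R. Statist. Soc. B}, 80, 1035--1056.
\item Fogarty, C. B. (2020). Studentized sensitivity analysis for the sample average treatment effect in paired observational studies. \emph{J. Amer. Statist. Assoc.}, 115. arXiv:1609.02112.
\item Fogarty, C. B. (2023). Testing weak nulls in matched observational studies. \emph{Biometrics}, 79. arXiv:1908.07352.
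\item Fogarty, C. B., Lee, K., Kelz, R. R. and Keele, L. J. (2021). Biased encouragements and heterogeneous effects in an instrumental variable study of emergency general surgical outcomes. \emph{J. Amer. Statist. Assoc.}, 116. arXiv:1909.09533.
\item Hsu, J. Y., Small, D. S. and Rosenbaum, P. R. (2013). Effect modification and design sensitivity in observational studies. \emph{J. Amer. Statist. Assoc.}, 108, 135--148.
\item Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\item Lee, K., Small, D. S. and Rosenbaum, P. R. (2018). A powerful approach to the study of moderate effect modification in observational studies. \emph{Biometrics}, 74. arXiv:1702.00525.
\item Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, revised 2026.
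\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 221--253.
\item Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{J. Banking \& Finance}, 26, 1443--1471.
\item Rosenbaum, P. R. (2002). \emph{Observational Studies}, 2nd edition. Springer.
\item Rosenbaum, P. R. (2004). Design sensitivity in observational studies. \emph{Biometrika}, 91, 153--164.
\item Rosenbaum, P. R. (2005). Heterogeneity and causality: Unit heterogeneity and design sensitivity in observational studies. \emph{Amer. Statist.}, 59, 147--152.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.}, 8, 171--176.
\item Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics}, 21, 169--184.
\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
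\item Varga, R. S. and Carpenter, A. J. (1985). On the Bernstein conjecture in approximation theory. \emph{Constr. Approx.}, 1, 333--348.
\end{list}}

\end{document}
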